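# Sharp Robustness Guarantees for Mode Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mode clustering, the target of Mean Shift, assigns each point to the density mode it reaches by gradient ascent. We determine how many assignments an adversary can spoil by contaminating an $E$-fraction of the sample. Away from a null set of junctions, the optimal mislabeled fraction is $E^{\theta+o(1)}$. The exponent $\theta$ is an explicit function of the smoothness and of all the Hessian eigenvalues at the saddle points between clusters. It takes a dimension-free value exactly when these eigenvalues satisfy one linear inequality. It is attained, without knowledge of $E$, by a version of Mean Shift whose bandwidth grows along the trajectory. Mean Shift with a single bandwidth is polynomially worse whenever the Laplacian is negative at one of these saddles.

## 1 INTRODUCTION

Density clustering comes in two main forms. DBSCAN estimates the connected components of a level set. Mean Shift [8, 11] estimates the basins of attraction of the modes.

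Jiang, Jang and Nachum [14] asked how far adversarial data can move a density clustering. One motivation was to assure a data source that its contribution will not change the outcome by much. They proved such a guarantee for a variant of DBSCAN. Their result is an upper bound, covers insertions, and requires the contamination level $E$ to be known. Its exponent tends to zero as the dimension $D$ grows.

For mode clustering the question has a new feature, because labels are not determined locally. An adversary who bends the gradient at one place affects every point whose trajectory passes through it. Existing stability theorems bound the clustering error by the uniform error of the estimated gradient [7, 19]. If the density has $s$ derivatives, a kernel estimate with bandwidth $h$ has gradient error of order $h^{s-1}+Eh^{-D-1}$. This gives the rate $E^{(s-1)/(s+D)}$.

We show that this rate is never optimal, and we find the optimal exponent. Two neighboring clusters meet at a saddle point whose Hessian has one positive eigenvalue $\mu$ and negative eigenvalues $-\kappa_1,\dots,-\kappa_{D-1}$. The exponent is

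$$
\theta=\min_{\text{saddles}}\ \min_{\tau\ge0}\ \frac{s-1+\mu\tau}{s+1+\sum_{i=1}^{D-1}\min(1,\kappa_i\tau)}. \tag{1}
$$

The variable $\tau$ describes where the adversary attacks. As trajectories approach the saddle, they are compressed along the cluster boundary, so less mass is needed to push them all. They also move away from the boundary, so fewer can be pushed across it. Formula (1) balances these two effects.

Our first guarantee is that a modification of Mean Shift attains this exponent, simultaneously for all $E$, against adversaries who see the sample and then add and delete points (Theorem 2). We then show that no procedure has a better exponent, even if it knows $E$ and the adversary only adds points (Theorem 3). In particular, the dimension-free exponent $\frac{s-1}{s+1}$ is achievable if and only if every saddle satisfies

$$
\mu\ \ge\ \frac{s-1}{s+1}\sum_i\kappa_i. \tag{2}
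$$

Finally, we show that ordinary Mean Shift has a strictly worse exponent if $\mu<\sum_i\kappa_i$ at some saddle (Theorem 4). To our knowledge, these are the first matching upper and lower robustness bounds for mode clustering.

## 2 ALGORITHM

Let $D\ge2$ and let $s\ge3$ be an integer. The sample $X$ consists of $n$ i.i.d. points from a distribution $P$ with density $f$ on $\mathbb R^D$. An *$E$-contamination* of $X$, for $0\le E\le1/2$, is any multiset $X'$ obtained by at most $En$ insertions and deletions. Let $P_n$ and $P'$ be the empirical probability measures of $X$ and $X'$. The measure $\pi:=|P'-P_n|$ has total mass at most $2E$.

Fix a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,s-2$. For $s=3$, a symmetric nonnegative kernel will do. Put $K_h(x):=h^{-D}K(x/h)$ and $\widehat f_h:=K_h*P'$.

A *trajectory* of a function $g$ is a solution of $\dot x=\nabla g(x)$. The clustering $\mathcal C_g$ labels each point by the limit of its trajectory.

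**Definition 1** (Modes, passes and anchors). *A nondegenerate critical point is a* mode *if its Hessian has no positive eigenvalue, and a* pass *if it has exactly one. Two trajectories leave each pass. An* anchor *is a mode, or a pass whose two outgoing trajectories end at the same mode. That mode is the* label *of the anchor.*

As is usual in the analysis of Mean Shift, we state the algorithms in continuous time.

**Algorithm 1** Mean Shift

> **Inputs:** $X'$, a point $x$, a bandwidth $h$.
> **return** the limit of the trajectory of $\widehat f_h$ from $x$.

**Algorithm 2** Robust Mean Shift

> **Inputs:** $X'$, a point $x$, constants $\delta,r,T_0,b$.
> 1. Let $\widetilde f:=\widehat f_b$. Follow the trajectory of $\widetilde f$ from $x$ for time $T_0$, reaching $\widetilde x$.
> 2. Let $\gamma$ be the least multiple of $\delta$ with $\gamma\ge3\delta+\max\{0,\lambda_{\max}(\nabla^2\widetilde f(\widetilde x))\}$.
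> 3. For $T=1,2,\dots,|X'|$, solve on $[0,T]$
> $$\dot z(t)=\nabla\widehat f_{h(t)}(z(t)),\qquad z(0)=x,\qquad h(t):=b\,e^{-\gamma(T-t)/(s-1)}.$$
> If $z(T)$ is within $r$ of an anchor of $\widetilde f$, **return** its label.
> 4. **return** "noise".

We call the computation in step 3 *run $T$*. Near a pass, an error made at time $t$ is magnified by about $e^{\gamma(T-t)}$ before the run ends. The schedule uses the largest bandwidth whose bias stays small after this magnification. The bandwidth is therefore largest late in the run, when the trajectories have bunched together and are easiest to attack. None of the four constants depends on $n$ or $E$.

## 3 ROBUSTNESS

### 3.1 Regularity Assumptions

The guarantees hold uniformly near a reference density $f_0$. We write $\|\cdot\|_{C^k}$ for the largest supremum norm of a partial derivative of order at most $k$.

**Assumption 1** (Smoothness). *The density $f_0$ is $s$ times continuously differentiable, and $\|f_0\|_{C^s}<\infty$.*

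Let $\mathcal F_\rho$ be the set of densities $f$ with $\|f-f_0\|_{C^s}\le\rho$. Fix $\lambda>0$. The level set $L:=\{f_0\ge\lambda\}$ is compact.

**Assumption 2** (Nondegeneracy). *The critical points of $f_0$ in $L$ are nondegenerate, and none has value $\lambda$. The trajectories leaving each pass in $L$ end at modes.*

This holds for every Morse–Smale density at a regular value $\lambda$. Errors are measured on a compact set $\Omega\subset\{f_0>\lambda\}$. Let $\mathcal P$ be the set of passes of $f_0$ that are not anchors and are limits of trajectories from $\Omega$.

**Assumption 3** (No junctions). *Every trajectory of $f_0$ from $\Omega$ ends at a mode or a pass. The set $\mathcal P$ is nonempty, and each of its members is reached from an interior point of $\Omega$.*

The excluded points, which we call *junctions*, lie on finitely many manifolds of codimension at least two. Thus $\Omega$ can fill all but an arbitrarily small part of $L$. If $L$ contains only modes and passes as critical points, $\Omega$ can be an entire level set. A similar restriction on cluster boundaries is made in [19].

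**Definition 2** (Clustering error). *For two labelings, $d(\mathcal C,\mathcal C')$ is the volume of the subset of $\Omega$ where they disagree, minimized over one-to-one renamings of the labels. The distance $d_n$ is defined in the same way with $P_n$ in place of volume.*

Both distances satisfy the triangle inequality.

**Definition 3** (Robustness exponent). *For $p\in\mathcal P$, write the eigenvalues of $\nabla^2f_0(p)$ as $\mu,-\kappa_1,\dots,-\kappa_{D-1}$, with $0<\kappa_1\le\dots\le\kappa_{D-1}$. Put $m(\tau):=\sum_i\min(1,\kappa_i\tau)$ and*

$$
\theta:=\min_{p\in\mathcal P}\ \min_{\tau\ge0}\frac{s-1+\mu\tau}{s+1+m(\tau)}.
$$

**Remark 1.** The ratio is monotone between the breakpoints of $m$ and increasing after the last one. So it suffices to check $\tau\in\{0,1/\kappa_1,\dots,1/\kappa_{D-1}\}$, which shows that

$$
\frac{s-1}{s+D}<\theta\le\frac{s-1}{s+1}.
$$

Also $m(\tau)\le\tau\sum_i\kappa_i$, with equality for small $\tau$. Hence $\theta=\frac{s-1}{s+1}$ exactly when (2) holds at every $p\in\mathcal P$.

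### 3.2 Supporting Results

We first fix some constants.

- Take $\delta>0$ so small that, at each critical point in $L$, $4D\delta$ is less than the absolute value of every Hessian eigenvalue and less than every gap between distinct eigenvalues.
- Take $r_1$ so small that the balls $B(p,2r_1)$ around these critical points are disjoint, lie in $\{f_0>\lambda\}$, and satisfy $\|\nabla^2f_0-\nabla^2f_0(p)\|\le\delta/2$.
- Then choose $r\le r_1/2$ small, an integer $T_0$ large, and $\varepsilon_0$ small, in this order.

Call a function $g$ *close* if $\|g-f_0\|_{C^2}\le\varepsilon_0$. For close $g$ we have $\|\nabla^2g-\nabla^2f_0(p)\|\le\delta$ on $B(p,2r_1)$. Since $g$ increases along its trajectories, those starting in $\Omega$ or in these balls stay more than $2r$ away from the complement of $L$.

Let $\phi_t$ be the gradient flow of $g$. Let $T(x)$ be the least integer $T\ge1$ for which $\phi_Tx$ is within $r/4$ of an anchor of $f_0$, with $T(x)=\infty$ if there is none. Throughout, $C$ and $c$ denote positive constants that may depend on $f_0$, $\Omega$, $K$ and the fixed constants.

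**Lemma 1** (Structure of trajectories). *The constants can be chosen so that the following holds for every close $g$.*

*(a) The critical points of $g$ in $L$ correspond one-to-one to those of $f_0$. Corresponding points are within $r/4$ of each other. The correspondence preserves modes, passes, anchors and labels.*

*(b) Almost every point within $2r$ of an anchor of $f_0$ flows under $g$ to the mode corresponding to its label.*

*(c) If $x\in\Omega$ and $T(x)>2T_0$, there is $p\in\mathcal P$ such that $\phi_tx\in B(p,r_1)$ for $T_0\le t\le T(x)-T_0$. We say that $x$* lingers *at $p$.*

*Proof.* We use a standard consequence of the stable manifold theorem [16]. A hyperbolic zero of a vector field, and compact pieces of its stable and unstable manifolds, vary continuously under $C^1$ perturbations of the field. Moreover, $g$ is uniformly strongly concave on the $r_1$-ball around each mode. A trajectory entering that ball reaches the concentric $r/4$-ball in bounded time, stays there, and converges to the mode of $g$. Together with Assumption 2, these facts give (a).

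Let $p$ be a pass, and consider trajectories of $g$ starting in $B(p,2r)$. Those that never leave $B(p,r_1)$ lie on a stable manifold of dimension $D-1$, which is a null set. For the others, the exit time tends to infinity as $r,\varepsilon_0\to0$. Any limit of their exit points therefore has its whole backward $f_0$-trajectory in the closed ball. It thus lies on an outgoing trajectory of $p$.

By compactness and continuous dependence, for small $r$ and $\varepsilon_0$ every exiting trajectory reaches the $r_1$-ball around the endpoint of one of the two outgoing trajectories. It does so within a bounded time after exiting. This proves (b).

By Assumption 3 and compactness of $\Omega$, every trajectory of a close $g$ from $\Omega$ is within $r/4$ of an anchor or of a member of $\mathcal P$ at some bounded integer time. In the first case $T(x)$ is bounded. In the second case the trajectory stays in $B(p,r_1)$ until it exits, and $T(x)$ exceeds the exit time by at most a constant. This proves (c). □

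It follows that for $0\le t\le T(x)$ and $|y-\phi_tx|\le r$,

$$
\langle y-\phi_tx,\ \nabla g(y)-\nabla g(\phi_tx)\rangle\le\Lambda(t)\,|y-\phi_tx|^2. \tag{3}
$$

Here $\Lambda(t)=\mu+\delta$ on the lingering interval. At the remaining times, which have total length at most $2T_0$, $\Lambda(t)$ is a uniform bound on the Hessian.

The next lemma measures how strongly the flow concentrates the lingering points. For an integer $T>2T_0$, let $\Omega_{p,T}$ be the set of $x\in\Omega$ that linger at $p$ and have $T(x)\ge T$.

**Lemma 2** (Concentration of trajectories). *For every close $g$, every $t\in[0,T]$ and every ball $B$ of radius $h$,*

$$
\operatorname{vol}\{x\in\Omega_{p,T}:\phi_tx\in B\}\le Ce^{-(\mu-2D\delta)T}\prod_{i=1}^{D-1}\min(1,he^{\kappa_it}).
$$

*In particular, $\operatorname{vol}(\Omega_{p,T})\le Ce^{-(\mu-2D\delta)T}$.*

*Proof.* The flow over a bounded time is bi-Lipschitz. We may therefore discard the first and last $T_0$ units of time, and move $t$ into the remaining interval, at the cost of constant factors. So it suffices to bound the volume of the set of points that stay in $B(p,r_1)$ throughout $[0,T]$ and lie in $B$ at time $t$.

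Use orthonormal eigencoordinates of $H:=\nabla^2f_0(p)$. Split them into the unstable coordinate $+$, the slow coordinates $S:=\{i:he^{\kappa_it}<1\}$, and the remaining fast coordinates $F$. Equal eigenvalues fall in the same group.

The difference of two trajectories in the ball solves an equation $\dot\xi=(H+R)\xi$, where the time-dependent matrix $R$ has norm at most $\delta$. The same is true of a tangent vector along such a trajectory. The cones

$$
\mathcal K_1:=\{|\xi_F|\le|(\xi_+,\xi_S)|\},\qquad \mathcal K_2:=\{|(\xi_S,\xi_F)|\le|\xi_+|\}
$$

are forward invariant. Indeed, on the boundary of either cone, $R$ changes the logarithmic growth rate of each side by at most $2\delta$, while the relevant eigenvalue gap exceeds $4\delta$.

Fix the fast coordinates of the starting point. On the resulting slice of our set, consider the map $G(x):=((\phi_tx)_+,(\phi_tx)_S)$. Differences within the slice stay in $\mathcal K_1$, so $G$ is injective.

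Tangent vectors to the slice also stay in $\mathcal K_1$. Their fast part is thus a linear function, of norm at most one, of their $(+,S)$ part. The $(+,S)$ part therefore solves a linear equation whose matrix is within $2\delta$ of the corresponding block of $H$. Liouville's formula gives

$$
|\det DG|\ge\exp\Big(\big(\mu-\textstyle\sum_{i\in S}\kappa_i-2D\delta\big)t\Big).
$$

We now bound the image of $G$. Its slow coordinates range over a set of volume at most $(2h)^{|S|}$. If two trajectories from the slice have the same slow coordinates at time $t$, their difference is then in $\mathcal K_2$. Its unstable coordinate grows at rate at least $\mu-2\delta$ until time $T$, when it is at most $2r_1$. So the image has volume at most

$$
(2h)^{|S|}\cdot2r_1e^{-(\mu-2\delta)(T-t)}.
$$

Divide by the bound on the Jacobian and integrate over the fast coordinates. □

The following consequence is needed only in Section 4.3. Compare the stability theorem of [7].

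**Lemma 3.** *Let $0<\eta<1$. If $\delta$ is small enough, then all close $g,g'$ satisfy $d(\mathcal C_g,\mathcal C_{g'})\le C\|\nabla g-\nabla g'\|_\infty^{1-\eta}$.*

*Proof.* We may assume that $\varepsilon:=\|\nabla g-\nabla g'\|_\infty$ is small. By (3), the distance $\Delta$ between the two trajectories from $x$ satisfies $\dot\Delta\le\Lambda\Delta+\varepsilon$ while $\Delta\le r$. Up to time $T(x)$, this gives $\Delta\le C\varepsilon e^{(\mu+\delta)T(x)}$ if $x$ lingers, and $\Delta\le C\varepsilon$ otherwise, provided the bound is less than $r$. In that case the labels correspond, outside a null set, by Lemma 1(b). The remaining points lie in sets $\Omega_{p,T}$ with $e^{(\mu+\delta)T}\ge c/\varepsilon$. Now apply Lemma 2. □

For the rest of this section, $g=f\in\mathcal F_\rho$ with $\rho\le\varepsilon_0/4$. Put $h_n:=(\log n/n)^{1/(2s+D)}$. The next lemma involves only the clean sample.

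**Lemma 4** (Sampling error). *Fix $b$. For all large $n$, uniformly in $f$, the following hold with probability at least $1-1/n$.*

*(a) $|\nabla(K_h*P_n)-\nabla f|\le Ch^{s-1}$ on $L$, for all $h\in[h_n,1]$. The constant does not depend on $b$.*

*(b) $\|K_b*(P_n-P)\|_{C^2}\le\varepsilon_0/4$.*

*(c) For all $T\le n$ and $h\ge h_n$, Lemma 2 holds with $P_n$ in place of volume and $C\log n/n$ added to the right side.*

*Proof.* For (a), the bias is at most $Ch^{s-1}$ by Taylor's theorem. The random part is an average of terms of size $O(h^{-D-1})$ and variance $O(h^{-D-2})$. Bernstein's inequality and a net of polynomial size in $(x,h)$ bound it by

$$
C\sqrt{\frac{\log n}{nh^{D+2}}}+\frac{C\log n}{nh^{D+1}}\le Ch^{s-1}.
$$

For (b), the norm of $K_b*(P_n-P)$ in the Sobolev space $H^{D+2}$ has expectation $O(n^{-1/2})$. Apply the bounded differences inequality and the Sobolev embedding.

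For (c), round $t$ to an integer, which enlarges the ball by a constant factor. Cover its intersection with $L$ by boundedly many dyadic cubes of side comparable to $\min(h,1)$. Only polynomially many sets $A=\{x\in\Omega_{p,T}:\phi_tx\in\text{cube}\}$ arise. Bernstein's inequality gives $P_n(A)\le2P(A)+C\log n/n$ for all of them, and $f$ is bounded. □

### 3.3 Guarantees on Trajectories

We work on the event of Lemma 4. There

$$
\|\widetilde f-f_0\|_{C^2}\le CEb^{-D-2}+\varepsilon_0/4+Cb+\rho,
$$

with $C$ independent of $b$. So $\widetilde f$ is close if $b$ is small and $E\le E_0(b)$.

Suppose that $x$ lingers at $p$. For $\varepsilon_0$ small in terms of $T_0$, the point $\widetilde x$ is within $r_1$ of $\phi_{T_0}x$. It therefore lies in $B(p,2r_1)$, which gives

$$
\mu+2\delta\le\gamma\le\mu+5\delta. \tag{4}
$$

Call run $T$ *accurate* if $|z(T)-\phi_Tx|\le r/4$. Define the *exposure* of $x$ in this run by

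$$
Z_{T,\gamma}(x):=\int_0^Th(t)^{-s-D}\,\pi\big(B(\phi_tx,2h(t))\big)\,dt.
$$

The exposure measures the contamination near the true trajectory, which the adversary cannot move.

**Theorem 1.** *Let $b\le r/4$ be a sufficiently small constant and let $E\le E_0(b)$. On the event of Lemma 4, run $T$ from $x\in\Omega$ is accurate whenever $T\le T(x)$, $h(0)\ge h_n$ and $Z_{T,\gamma}(x)\le1$.*

*Proof.* Put $\Delta(t):=|z(t)-\phi_tx|$ and $Q(t):=e^{\gamma(T-t)}\Delta(t)$. As long as $Q\le b$, we have $\Delta\le h(t)\le r/4$. Hence $z(t)\in L$ and $B(z(t),h(t))\subset B(\phi_tx,2h(t))$. By (3) and Lemma 4(a), for almost every such $t$,

$$
\dot\Delta\le\Lambda\Delta+C_0h^{s-1}+C_0h^{-D-1}\pi\big(B(\phi_tx,2h)\big).
$$

Here and below, $C_0$ does not depend on $b$. Since $e^{\gamma(T-t)}h(t)^{s-1}=b^{s-1}$, this becomes

$$
\dot Q\le(\Lambda-\gamma)Q+C_0b^{s-1}\Big(1+h^{-s-D}\pi\big(B(\phi_tx,2h)\big)\Big).
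$$

By (4), $\Lambda-\gamma\le-\delta$ outside a set of times of length at most $2T_0$. As $Q(0)=0$, Grönwall's inequality gives

$$
Q(t)\le C_0e^{C_0T_0}\,b^{s-1}\big(1/\delta+Z_{T,\gamma}(x)\big).
$$

Because $s\ge3$, the right side is at most $b/2$ for small $b$. So $Q$ never reaches $b$, and $\Delta(T)\le b\le r/4$. □

### 3.4 Guarantees on Clusters

Let $\widehat{\mathcal C}(X')$ be the labeling produced by Algorithm 2.

**Theorem 2** (Robustness). *Suppose that Assumptions 1–3 hold, and let $0<\eta<\theta$. There are settings of $\delta,r,T_0,b$ and constants $\rho,C,n_0$, depending only on $f_0,\lambda,\Omega,K,s,\eta$, with the following property. For every $f\in\mathcal F_\rho$ and $n\ge n_0$, with probability at least $1-1/n$,*

$$
d\big(\widehat{\mathcal C}(X'),\mathcal C_f\big)+d_n\big(\widehat{\mathcal C}(X'),\mathcal C_f\big)\le C\Big(E^{\theta-\eta}+n^{-\frac{s-1}{2s+D}+\eta}\Big)
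$$

*holds simultaneously for all $E\le1/2$ and all $E$-contaminations $X'$.*

*Proof.* Work on the event of Lemma 4, and let $\nu$ be either volume or $P_n$. By enlarging $C$, we may assume that $E$ is below a small constant.

*Step 1: accurate runs give the right label.* Suppose that $T(x)\le|X'|$ and that all runs $T\le T(x)$ are accurate. Run $T(x)$ ends within $3r/4$ of an anchor of $\widetilde f$, so the algorithm stops at some $T\le T(x)$. At that time $\phi_Tx$ is within $3r/2$ of the anchor of $f_0$ corresponding to the one found.

By Lemma 1(b), the returned label is correct unless $x$ lies in a null set. This null set depends only on $f$, so almost surely it contains no sample point.

*Step 2: short and long runs.* If $T\le2T_0$, the bandwidth is bounded below by a constant. Then $Z_{T,\gamma}\le CE\le1$, and the run is accurate.

For $p\in\mathcal P$, let $T_p$ be the largest integer with $be^{-(\mu+5\delta)T_p/(s-1)}\ge h_n$. It is of order $\log n$, so $2T_0<T_p\le|X'|$ for large $n$. By Step 1 and Theorem 1, every mislabeled point outside the null set lies in some $\Omega_{p,T_p}$ or in one of the sets

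$$
W_{p,T,\gamma}:=\{x\in\Omega_{p,T}:Z_{T,\gamma}(x)>1\},\qquad 2T_0<T\le T_p.
$$

Here $\gamma$ ranges over the multiples of $\delta$ satisfying (4), of which there are at most four. For small $\delta$, Lemmas 2 and 4(c) give

$$
\nu(\Omega_{p,T_p})\le Ch_n^{(s-1)\frac{\mu-2D\delta}{\mu+5\delta}}+\frac{C\log n}{n}\le Cn^{-\frac{s-1}{2s+D}+\eta}.
$$

*Step 3: few points are exposed.* Write $h(t)=be^{-\omega}$, where $\omega=\gamma(T-t)/(s-1)$. Then

$$
h^{-s-D}\prod_{i=1}^{D-1}\min(1,he^{\kappa_it})\le C\exp\Big((s+1)\omega+\sum_i\min(\omega,\kappa_it)\Big).
$$

Definition 3 with $\tau=t/\omega$ gives

$$
\theta\Big((s+1)\omega+\sum_i\min(\omega,\kappa_it)\Big)\le(s-1)\omega+\mu t\le\gamma T,
$$

and this is trivially true when $\omega=0$. Now apply Markov's inequality, Fubini's theorem, and Lemmas 2 and 4(c):

$$
\begin{aligned}
\nu(W_{p,T,\gamma})&\le\int_0^Th(t)^{-s-D}\int\nu\{x\in\Omega_{p,T}:\phi_tx\in B(y,2h(t))\}\,\pi(dy)\,dt\\
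&\le CET\Big(e^{-(\mu-2D\delta)T}e^{\gamma T/\theta}+h_n^s\Big).
\end{aligned}
$$

The last term comes from $h(t)^{-s-D}\log n/n\le h_n^s$. We also have $\nu(W_{p,T,\gamma})\le\nu(\Omega_{p,T})$. Combining the two bounds,

$$
\nu(W_{p,T,\gamma})\le CTe^{-(\mu-2D\delta)T}\min\{1,Ee^{\gamma T/\theta}\}+CTh_n^s.
$$

*Step 4: summation.* The terms $CTh_n^s$ sum to $O(h_n^s\log^2n)$, which is within the claimed bound. Since $\min(1,v)\le v^{\theta-\eta}$, the other terms sum to at most

$$
CE^{\theta-\eta}\sum_{T\ge1}T\exp\Big(\big[(\mu+5\delta)(1-\eta/\theta)-(\mu-2D\delta)\big]T\Big).
$$

The bracket is negative for small $\delta$, so the series converges. □

The sample $X$ is a $0$-contamination of itself. The triangle inequality therefore gives a guarantee of the kind sought in [14] for data curation.

**Corollary 1.** *On the event of Theorem 2, replacing $X$ by any $E$-contamination changes the labels of at most $2Cn\big(E^{\theta-\eta}+n^{-\frac{s-1}{2s+D}+\eta}\big)$ points of $X\cap\Omega$, up to renaming the clusters.*

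## 4 OPTIMALITY OF THE RATE

### 4.1 An Attack Near a Pass

We use Sternberg's linearization theorem [18]: near a zero with real, rationally independent eigenvalues, a $C^\infty$ vector field is $C^\infty$ conjugate to its linear part.

Fix a smooth probability density $\psi$ supported in a closed ball on which $0<f_0<\lambda$. It will only serve to restore total mass, and no trajectory under consideration visits its support.

Fix $p\in\mathcal P$. Mollify $f_0$ near $p$, add a small quadratic multiplied by a cutoff, and correct the mass with $\psi$. This produces a density $f_1$, arbitrarily near $f_0$ in $C^s$, to whose pass Sternberg's theorem applies. By the continuity facts in the proof of Lemma 1, this pass is still reached from the interior of $\Omega$, and its outgoing trajectories end at two different modes $x_+$ and $x_-$. In this subsection, $p,\mu,\kappa_i$ and $m$ refer to $f_1$.

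There are smooth coordinates $(z,y)\in[-1,1]^{D-1}\times[-1,1]$ around $p$ in which the flow of $f_1$ is

$$
\dot z_i=-\kappa_iz_i,\qquad\dot y=\mu y.
$$

After shrinking the chart in the $z$ directions and rescaling, the faces $y=\pm1$ flow to $x_\pm$, and $f_1>f_1(p)$ on both faces.

For some fixed $t_0$, the image of $\Omega$ at time $t_0$ contains a box $J\times[-y_0,y_0]$. We may take

$$
J=z^0+[-r_0,r_0]^{D-1}\subset(-\tfrac12,\tfrac12)^{D-1},\qquad|z_1^0|\ge10r_0.
$$

**Lemma 5.** *Fix $0<\tau<1/\kappa_1$, $2<\sigma\le s$ and $0<\varepsilon\le1$. For all small $w$ there is a function $u$ such that $f_1+u$ is a density and*

$$
\|u\|_{C^k}\le C\varepsilon w^{\sigma-k}\quad(0\le k\le s),\qquad\|u\|_1\le C\varepsilon w^{\sigma+1+m(\tau)},
$$

$$
d(\mathcal C_{f_1},\mathcal C_{f_1+u})\ge c\,\varepsilon w^{\sigma-1+\mu\tau}.
$$

*The last bound also holds with $K_h*u$ in place of $u$ whenever $h\le cw$. The constants do not depend on $\varepsilon$, $w$ or $h$.*

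*Proof.* Put

$$
A:=\varepsilon w^{\sigma-1},\qquad t_*:=\tau\log(1/w),\qquad w_i:=\max(w,\,r_0e^{-\kappa_it_*}).
$$

Then $A=o(w)$, and $w_1=r_0e^{-\kappa_1t_*}$ for small $w$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-2,2]$, and zero outside $[-3,3]$. Define

$$
\Psi(z):=\prod_i\chi\Big(\frac{z_i-z_i^0e^{-\kappa_it_*}}{w_i}\Big),\qquad v:=A\,y\,\chi(y/w)\,\Psi(z),\qquad u:=v-\psi\int v.
$$

The derivatives of $v$ of order $k$ are $O(Aw^{1-k})$. Its support has volume at most $Cw\prod_iw_i\le Cw^{1+m(\tau)}$. This proves the two norm bounds, and shows that $f_1+u$ is a density for small $w$.

The support of $v$ shrinks to $p$ as $w\to0$. So the perturbation affects neither the passage from $\Omega$ to the box nor the passage from the faces $y=\pm1$ to the modes. It remains to study the flow in the chart.

Let $V$ be the Euclidean gradient of $v$, or of $K_h*v$, expressed in the chart. Set $h=0$ in the first case. Then $|V|\le CA$, and $V$ vanishes unless $|y|\le4w$ and $|z_1-z_1^0e^{-\kappa_1t_*}|\le4w_1$. The Euclidean gradient is the coordinate gradient multiplied by a smooth positive definite matrix, and smoothing changes it by at most $Ch\|v\|_{C^2}$. Hence, for $|y|\le w$,

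$$
V_y\ge cA\Psi(z)-CA\,\frac{|y|+h}{w}. \tag{5}
$$

Start the perturbed flow at a point with

$$
z(0)\in J,\qquad-c_1Ae^{-\mu t_*}\le y(0)<0, \tag{6}
$$

where $c_1\le1$ will be chosen below. While the trajectory is in the chart, $z_i(t)=z_i(0)e^{-\kappa_it}+O(A)$.

Since $A=o(w)$ and $|z^0_1|\ge10r_0$, the trajectory can meet the support of $V$ only during a window $|t-t_*|\le C_1$. In this window $|y(t)|\le CA$, by Grönwall's inequality. Also, for a small constant $c_2$ and all $t\in[t_*,t_*+c_2]$,

$$
|z_i(t)-z_i^0e^{-\kappa_it_*}|\le(r_0+\kappa_ic_2)e^{-\kappa_it_*}+O(A)\le2w_i,
$$

so that $\Psi(z(t))=1$. Variation of constants and (5) now give

$$
e^{-\mu C_1}y(t_*+C_1)=e^{\mu t_*}y(0)+\int_{t_*-C_1}^{t_*+C_1}e^{-\mu(t-t_*)}V_y\,dt\ \ge\ A\Big(-c_1+c_3-C\,\frac{A+h}{w}\Big),
$$

where $0<c_3\le1$ does not depend on $c_1$. Take $c_1=c_3/2$. The right side is positive when $w$ and $h/w$ are small.

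After the window the flow is unperturbed, so the trajectory leaves through $y=1$ and ends at $x_+$. Under $f_1$, the same starting point flows to $x_-$.

The points in (6) pull back to a subset of $\Omega$ of volume at least $cAe^{-\mu t_*}=c\varepsilon w^{\sigma-1+\mu\tau}$. The box $J\times[y_0/2,y_0]$ pulls back to a set of fixed positive volume that has label $x_+$ under both flows. Any renaming of labels is therefore wrong on one of these two sets. □

### 4.2 E-fraction Contamination

**Theorem 3** (Lower bound). *Suppose that Assumptions 1–3 hold. For every $\eta>0$ and every sufficiently small $\rho>0$, there is $c>0$ with the following property. For every $n$, every $0<E\le1/2$ and every clustering procedure $\mathcal A$, there are $f\in\mathcal F_\rho$ and an adversary who adds at most $En$ points such that*

$$
\mathbb E\,d\big(\mathcal A(X'),\mathcal C_f\big)\ge cE^{\theta+\eta}.
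$$

*Proof.* We may assume that $E$ is small, since the adversary need not use its whole budget. By Remark 1 and continuity, we can choose $p$, then $f_1\in\mathcal F_{\rho/2}$, and $\tau\in(0,1/\kappa_1)$ so that

$$
\frac{s-1+\mu\tau}{s+1+m(\tau)}\le\theta+\eta.
$$

Apply Lemma 5 with $\sigma=s$, $w=E^{1/(s+1+m(\tau))}$ and a small constant $\varepsilon$. Then $f_2:=f_1+u$ belongs to $\mathcal F_\rho$, and

$$
\|f_1-f_2\|_1\le E,\qquad d(\mathcal C_{f_1},\mathcal C_{f_2})\ge cE^{\theta+\eta}.
$$

Couple a sample from $f_1$ with a sample from $f_2$ so that each pair of points differs with probability at most $E/2$. By Markov's inequality, with probability at least $1/2$ there are at most $En$ differing pairs.

Given either sample, the adversary draws the other from its conditional law. If at most $En$ pairs differ, it adds the missing member of each such pair. On this event the procedure receives the same multiset under both densities. By the triangle inequality, its two expected errors sum to at least $\frac12d(\mathcal C_{f_1},\mathcal C_{f_2})$. □

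Let $R_\rho(n,E)$ be the minimax expected error in $d$, over $\mathcal F_\rho$ and all adversaries with budget $En$. Theorems 2 and 3 together give the following.

**Corollary 2** (Minimax exponent). *For every $\eta>0$ and every sufficiently small $\rho>0$, there are $c,C>0$ such that*

$$
cE^{\theta+\eta}\le R_\rho(n,E)\le CE^{\theta-\eta}\qquad\text{whenever}\quad E^\theta\ge n^{-\frac{s-1}{2s+D}}.
$$

This range includes the regime of [14], in which $E$ is fixed and $n\to\infty$. Neither deletions nor ignorance of $E$ changes the exponent.

### 4.3 A Single Bandwidth Is Not Enough

**Theorem 4.** *Suppose that Assumptions 1–3 hold and that $\mu<\sum_i\kappa_i$ at some $p\in\mathcal P$. There is $\theta'<\theta$ with the following property. Fix a small $\rho>0$ and any bandwidths $h=h(E)$ that tend to zero with $E$. For all small $E$ there are $f\in\mathcal F_\rho$ and an adversary with budget $En$ such that, with probability tending to one as $n\to\infty$, Algorithm 1 has error $d(\mathcal C_{\widehat f_h},\mathcal C_f)\ge E^{\theta'}$.*

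*Proof.* We first find a pass, $\tau\in(0,1/\kappa_1)$ and $\sigma\in(2,s)$ such that

$$
\frac{\max\{\sigma-1+\mu\tau,\ s-1\}}{N}<\theta,\qquad N:=\sigma+1+m(\tau). \tag{7}
$$

Suppose that $\theta=\frac{s-1}{s+1}$. Take the pass in the hypothesis, a small $\tau$, and $\sigma=s-\mu\tau$. Both numerators equal $s-1$, and $N>s+1$.

Suppose instead that $\theta<\frac{s-1}{s+1}$. Take the minimizing pass and $\tau$, so that $\tau>0$. At $\sigma=s$, the first ratio equals $\theta<1$ and the second is smaller. Lowering $\sigma$ slightly makes both less than $\theta$. We may then lower $\tau$ slightly if it equals $1/\kappa_1$.

Choose $q$ and $\theta'$ with (left side of (7)) $<q<\theta'<\theta$, and put $h_*:=E^{q/(s-1)}$. All inequalities between exponents below are strict. They therefore persist for the eigenvalues of $f_1$ if it is chosen near enough to $f_0$.

If $\|g-f\|_1\le E/2$, the adversary can turn a sample from $f$ into a sample from $g$ with probability tending to one, by replacing the differing points in a coupling. Then $\widehat f_h\to K_h*g$ in $C^2$, in probability. All functions below are close, with room to spare. By Lemma 3, it is enough to show that $d(\mathcal C_{K_h*g},\mathcal C_f)\ge2E^{\theta'}$.

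*Case $h\le h_*$.* Apply Lemma 5 with $w=E^{1/N}$ and a small constant $\varepsilon$. Take $f=f_1$ and $g=f_1+u$. By the choice of $q$ we have $h/w\to0$, so

$$
d(\mathcal C_{f_1},\mathcal C_{f_1+K_h*u})\ge cE^{(\sigma-1+\mu\tau)/N}.
$$

The gradients of $K_h*g$ and $f_1+K_h*u$ differ by at most $Ch^{s-1}\le CE^q$. By Lemma 3 with a small $\eta$, the distance between their clusterings is negligible compared with this lower bound. So the error is at least $cE^q\ge2E^{\theta'}$.

*Case $h>h_*$.* Here no contamination is needed. Apply Lemma 5 with $\sigma=s$, with $w=h_*^{1+\zeta}$ for a small $\zeta>0$, and with a small $\tau'$ in place of $\tau$. For a small constant $\varepsilon$, both $f_1$ and $f_1+u$ lie in $\mathcal F_\rho$. Their clusterings differ by at least $cw^{s-1+\mu\tau'}$. After smoothing, however,

$$
\|\nabla(K_h*u)\|_\infty\le C\|u\|_\infty/h\le Cw^{s-1+\zeta/(1+\zeta)}.
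$$

Take $\tau'$ and the $\eta$ of Lemma 3 small in terms of $\zeta$. Then the clusterings of the two smoothed densities differ by $o(w^{s-1+\mu\tau'})$. For one of the two densities, the error is therefore at least

$$
cw^{s-1+\mu\tau'}=cE^{\,q(1+\zeta)(1+\mu\tau'/(s-1))}.
$$

This exceeds $2E^{\theta'}$ when $\zeta$, $\tau'$ and $E$ are small. □

## 5 AN EXAMPLE

Let $f_0$ be the equal mixture of $N(ae_1,I)$ and $N(-ae_1,I)$, with $a>1$. Its critical points are two modes and a pass at the origin. So $\Omega$ may be any level set, at a positive level, that contains the origin in its interior. The Hessian at the origin is proportional to $\operatorname{diag}(a^2-1,-1,\dots,-1)$, and hence

$$
\theta=\min\Big\{\frac{s-1}{s+1},\ \frac{s-2+a^2}{s+D}\Big\}.
$$

Over the nonparametric class $\mathcal F_\rho$, the exponent improves with the separation until $a^2=1+\frac{s-1}{s+1}(D-1)$. Beyond that point it does not depend on the dimension.

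For $s=3$ and $D=10$, the bound from uniform gradient estimation has exponent $2/13$. The optimal exponent is $5/13$ when $a=2$, and $1/2$ when $a^2\ge11/2$. Ordinary Mean Shift fails to attain it whenever $a^2<10$.

## 6 RELATED WORKS

The question and the insertion model come from Jiang, Jang and Nachum [14]. Their theorems concern level sets in Hausdorff distance, so our rates address a different target and loss. Liu and Gao [15] give minimax rates for estimating a density at a point under contamination. Jana, Yang and Kulkarni [12] bound mislabeling under adversarial outliers in mixture models.

The population version of mode clustering is developed in [5], and the consistency of Mean Shift is studied in [1, 2]. The closest results to ours are the risk bounds of Azizyan et al. [3], the boundary stability theorem of Chen, Genovese and Wasserman [7], and the Rand index bounds of Zhang and Chen [19]. They treat uncontaminated samples and work through uniform errors of the estimated density and its derivatives. Our improvement comes from averaging the adversary's total budget over trajectories.

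Several ingredients have precedents. Bandwidths that vary with the data point appear in [9], and annealed Mean Shift uses a decreasing sequence of bandwidths [17]. Stopping a hill climb when it reaches a cluster core is the idea of Quickshift++ [13]. Lemma 2 is a localized relative of the volume lemma of Bowen and Ruelle [4], and invariant cones are a standard tool in hyperbolic dynamics. Reducing a robustness lower bound to two distributions that are close in total variation is classical [6, 10].

## 7 CONCLUSION

The robustness exponent of mode clustering is determined by the smoothness and by the Hessian spectra at the passes between clusters. Letting the Mean Shift bandwidth grow along the trajectory attains this exponent without knowledge of the contamination level.

The results have limits. The upper and lower bounds match in the exponent, not up to constant factors. The constants and tuning parameters depend on $f_0$, and hence on $D$, and the smoothness $s$ is assumed known. We have not optimized the term in $n$, and we do not determine the rate on regions that contain junctions.
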